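\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Exact Equilibria of Service Chain Games with Boundedly Many VMs and Failure States:\\ Two Choices versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In network function virtualization (NFV) systems, users and virtual machines (VMs) often fail together because of a shared cause. We study the service chain composition game in which failures are independent given a common state with $K$ values, and ask when an exact pure Nash equilibrium (NE) can be computed. We assume that chains have length one or that all VMs have one state-independent survival probability, so that the game has a potential. Fix $K$ and the number of VMs. If every user has at most two admissible chains, we compute an exact NE whose potential is within a factor $1+\varepsilon$ of the minimum, in time polynomial in the input length and $1/\varepsilon$. This follows from a general theorem: an exact single-flip local minimum of a fixed-rank quadratic form plus an arbitrary linear function on $\{0,1\}^N$ can be found in polynomial time. With three choices per user, finding an NE is PLS-complete, already for three VMs, chains of length one, unit traffic rates, and $K$ bounded by an absolute constant. All numbers are encoded in binary, and the hardness proof uses probabilities of exponential precision.
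\end{abstract}

\begin{IEEEkeywords}
NFV, service chain composition, correlated failures, potential game, local search, PLS-completeness.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} NFV system serves a user by passing its traffic through a chain of virtual machines (VMs). When users pick their own chains, they play a game in which latency, congestion and the risk of failure all matter. Bian \textit{et al.} \cite{bian} showed that this game has a weighted potential under independent and identically distributed failures. They sought a Nash equilibrium (NE) of nearly minimum potential, and proposed sampling schemes with a convergence bound that is exponential in the number of users. They named non-uniform and dependent failures as a further use of their model.

We consider a standard form of dependence. The system is in one of $K$ random states, such as the outage of a power domain, and failures are independent given the state. As an example, suppose that users $A$ and $A'$ survive only in state 1, and user $B$ only in state 2. Then $A$ congests $A'$ but never $B$, even if all three have the same traffic rate. Each user is therefore described by a vector of $K$ expected rates, and users interact through inner products.

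An operator typically has far more users than VMs or failure states. We therefore fix the last two numbers and ask whether an exact NE can be found in polynomial time. Table~\ref{tab} places our answer among earlier results. The contributions are as follows.

\begin{table*}[!t]
\centering
\caption{Complexity of finding an exact pure NE or local optimum}
\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Resources or rank & Choices per user & Complexity\\ \hline
Scalar weights on restricted identical links \cite{gairing} & unbounded & unbounded & polynomial\\ \hline
Scalar weights on networks with identity latencies \cite{nodemaxcut} & unbounded & unbounded & PLS-complete\\ \hline
Local Max-Cut \cite{sy,et} & unbounded & 2 & PLS-complete\\ \hline
Fixed $K$ (Theorems \ref{thm:rank} and \ref{thm:two}) & fixed & 2 & polynomial\\ \hline
Large enough constant $K$ (Theorem \ref{thm:three}) & 3 VMs & 3 & PLS-complete\\ \hline
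\end{tabular}
\end{table*}

\textbf{Modeling and Formulation:}
The game keeps a weighted potential if chains have length one, or if all VMs have one state-independent survival probability. All our game results assume one of these two conditions.

\textbf{Scheme Design for Two Choices:}
Suppose that $K$ and the number of VMs are fixed and each user has at most two chains, for instance a primary and a backup. We compute an exact NE with potential within $1+\varepsilon$ of the minimum, in time polynomial in the input length and $1/\varepsilon$. The scheme finds an exact local minimum of any quadratic function on $\{0,1\}^N$ whose quadratic part has fixed rank. In particular, Local Max-Cut is polynomial for edge weights $\langle a_i,a_j\rangle$ given by vectors of fixed dimension. Global optimization is NP-hard already at rank one.

\textbf{Hardness for Three Choices:}
Finding an NE is PLS-complete with three VMs, chains of length one, unit rates, and an absolute constant number of states. Unless every problem in PLS is solvable in polynomial time, the restriction to two choices is thus necessary.

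These are worst-case results about exact equilibria with binary-encoded data. Our scheme is centralized, and its exponent grows with the rank. The hardness result does not rule out approximate equilibria.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} defines the game. Sections \ref{sec:two} and \ref{sec:three} treat two and three choices. Section \ref{sec:conclusion} concludes, and the appendices contain all proofs.

\section{Related Works}\label{sec:related}
\subsection{Service Chain Games and Failures}
D'Oro \textit{et al.} \cite{doro} modeled service chain composition as a congestion game. Agent and resource failures in congestion games were studied in \cite{meir,li}, and for service chains in \cite{bian}. Our potential adapts the one in \cite{bian}, which is of the kind known for weighted games with linear costs \cite{fks,mmmt}. We use it to determine the complexity of reaching an equilibrium.

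\subsection{Hardness of Local Search}
The class PLS was introduced in \cite{jpy}. Its complete problems include Local Max-Cut \cite{sy}, even at maximum degree five \cite{et}, and pure NE in congestion games \cite{fpt}. The closest hardness result is that of Fotakis \textit{et al.} \cite{nodemaxcut} for weighted games with linear latencies. These reductions give separate edges or resources to separate interactions, so the rank of the objective grows with the instance.

We borrow the two-copy ``flip-flop'' architecture of \cite{krentel,sy}, and the subset-sum device of packing many equations into one number. The new ingredient is a memory of constant rank that can be rewritten by single improving moves.

\subsection{Tractable Cases}
Exact equilibria are computable in polynomial time for scalar weights on restricted identical links \cite{gairing}. Single-move local search is polynomial on identical machines \cite{brucker}, and so is swap search on two machines \cite{rsv}. A convex quadratic form of fixed rank can be \emph{maximized} over the cube in polynomial time \cite{afls}, whereas congestion games minimize such a form. Approximate local optima are available much more generally \cite{ops}. To our knowledge, exact local minimization at an arbitrary fixed rank was not known to be polynomial.

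Our scheme uses three classical tools: trimmed dynamic programming \cite{hs}, maximum-volume bases \cite{ak}, and penalized minimization as in Ekeland's principle \cite{ekeland}.

\section{Problem Formulation}\label{sec:model}
\subsection{System Model}
\textbf{Users and Chains:}
There are $N$ users and a set $\cV$ of VMs. User $i$ has a rate $\lambda_i>0$, a failure cost $\Omega_i\ge0$, and a set $\mathcal W_i$ of admissible chains. A chain $\w_i\in\mathcal W_i$ uses $F_i$ distinct VMs and has latency $l_i(\w_i)\ge0$. Users may enter through different gateways, so latencies are user-specific.

\textbf{Failures:}
State $\zeta\in\{1,\dots,K\}$ occurs with probability $\pi_\zeta$. Given $\zeta$, user $i$ and VM $v$ survive with probabilities $\gamma_{i\zeta}$ and $\gamma_{v\zeta}$, all independently. Users choose before $\zeta$ is drawn. Throughout, we assume that
\begin{equation}\label{eq:cond}
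\text{all }F_i=1,\quad\text{or}\quad\text{all }\gamma_{v\zeta}\text{ equal one number }\gamma>0.
\end{equation}
All data are rational and encoded in binary.

\subsection{User Costs}
Put $\lambda_{i\zeta}=\gamma_{i\zeta}\lambda_i$. In state $\zeta$, user $i$ is served with probability $s_{i\zeta}=\gamma_{i\zeta}\prod_{v\in\w_i}\gamma_{v\zeta}$. With latency weight $\alpha>0$, its expected cost is
\begin{align*}
c_i(\w)=\sum_\zeta\pi_\zeta\Big[&(1-s_{i\zeta})\Omega_i+s_{i\zeta}\,\alpha l_i(\w_i)\\
&+s_{i\zeta}\sum_{v\in\w_i}\Big(\lambda_i+\sum_{k\ne i:\,v\in\w_k}\lambda_{k\zeta}\Big)\Big].
\end{align*}
For $K=1$ and uniform survival probabilities, this is the cost in \cite{bian}.

\subsection{Game-Theoretic Formulation}
A profile $\w$ is an NE if no user can lower its cost by changing its own chain.

\begin{theorem}\label{thm:pot}
\textit{Under (\ref{eq:cond}), there are efficiently computable functions $b_i$ on $\mathcal W_i$, each with minimum zero, such that
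\begin{equation}\label{eq:pot}
\Phi(\w)=\sum_{v,\zeta}\pi_\zeta\gamma_{v\zeta}\Big(\sum_{k:\,v\in\w_k}\lambda_{k\zeta}\Big)^2+\sum_i b_i(\w_i)
\end{equation}
is a weighted potential of the game.}
\end{theorem}

See Appendix \ref{app:pot} for the proof. The NEs are thus the local minima of $\Phi$, and finding one is in PLS. Finding the NE of minimum potential is NP-hard for $K=1$ and two VMs, since equal latencies give the Partition problem.

\section{Scheme Design for Two Choices}\label{sec:two}
\subsection{Problem Transformation}
With two chains per user, a profile is a point $x\in\{0,1\}^N$. Up to a constant, (\ref{eq:pot}) becomes
\begin{equation}\label{eq:qubo}
\Phi(x)=h(x)^{\top}Ah(x)+\sum_i b_ix_i,\qquad h(x)=\sum_i x_ia_i,
\end{equation}
with new coefficients $b_i$. Here $a_i\in\mathbb Q^d$ is the change in the $d=K|\cV|$ loads when user $i$ switches chains.

We solve (\ref{eq:qubo}) for arbitrary rational $a_i$ and $b_i$ and any symmetric rational $d\times d$ matrix $A$. Users with $a_i=0$ are set optimally and removed, and $\Phi$ is scaled to be integer-valued. We write $y^k$ for $y$ with bit $k$ flipped.

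A \emph{face} $p$ consists of a \emph{free set} $S$ of users and an assignment to all other users. Its points are written $(p,u)$ with $u\in\{0,1\}^S$. For faces with the same free set, define
\[
\dist(p,q)=\max_u|\Phi(q,u)-\Phi(p,u)|.
\]
Faces with different free sets are at infinite distance. By (\ref{eq:qubo}),
\begin{equation}\label{eq:affine}
\Phi(q,u)-\Phi(p,u)=g_0+\langle\sigma,h(u)\rangle
\end{equation}
for some $(g_0,\sigma)\in\mathbb R^{d+1}$, where $h(u)=\sum_{i\in S}u_ia_i$. So the distance is easy to compute and comes from a seminorm on $\mathbb R^{d+1}$. In particular, a ball of radius $D$ holds at most
\begin{equation}\label{eq:pack}
(1+2D/\delta)^{d+1}
\end{equation}
faces at pairwise distance above $\delta$. Fixing the same bit in two faces does not increase their distance.

\subsection{Basin Design}
We enlarge the set of profiles reachable below a level $E$ to a set that can be searched efficiently.

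\subsubsection{Hulls}
For a set $B$ of users, let
\[
\hull(B)=\Big\{i:\langle\sigma,a_i\rangle^2\le\sum_{k\in B}\langle\sigma,a_k\rangle^2\text{ for all }\sigma\Big\}.
\]
This operation is monotone, $B\subseteq\hull(B)$, and $\hull(\emptyset)=\emptyset$.

Let $\cH$ consist of all sets $\{i:a_i^{\top}Pa_i\le1\}$ with $P$ real and symmetric. It contains every hull. Indeed, for $M=\sum_{k\in B}a_ka_k^{\top}$, take $P$ to be the pseudoinverse of $M$ plus a large multiple of the projection onto $\ker M$. Members of $\cH$ are sign patterns of $N$ hyperplanes in dimension $d(d+1)/2$. There are $N^{O(d^2)}$ of them, and linear programming lists them by adding one user at a time.

\subsubsection{Ladders}
A \emph{step} is a triple $(U',j,U)$ with $U'\subsetneq U$ in $\cH$ and $j\in U\setminus U'$. A \emph{ladder to $U$} is a sequence of consecutive steps from $\emptyset$ to $U$. It is empty if $U=\emptyset$. For a level $E$, we define three notions together by induction on $|U|$.
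\begin{itemize}
\item A step $(U',j,U)$ is \emph{valid at $y$} if
\begin{equation}\label{eq:valid}
U\subseteq\hull\big(T_E(y,U')\cap(U'\cup\{j\})\big).
\end{equation}
A ladder is valid at $y$ if all its steps are.
\item $\cC_E(y,U)$ is the set of $w$ that agree with $y$ outside $U$, satisfy $\Phi(w)\le E$, and have a ladder to $U$ valid at $w$.
\item $T_E(y,U)$ is the set of users $k$ with $\Phi(w^k)\le E$ for some $w\in\cC_E(y,U)$.
\end{itemize}
Informally, (\ref{eq:valid}) says that users who can move cheaply dominate all of $U$ in every direction.

Write $x\sim_E y$ if $x,y\in\cC_E(y,U)$ for some $U\in\cH$. The \emph{basin} of $x$ is $\cB_E(x)=\{y:x\sim_E y\}$. Raising $E$ preserves validity and enlarges all these sets.

\begin{lemma}\label{lem:basin}
\textit{(a) The relation $\sim_E$ is an equivalence on $\{\Phi\le E\}$. Points of this set that differ in one bit are equivalent.}

\textit{(b) If $y\in\cB_E(x)$, every ladder valid at $y$ extends to a valid ladder to some $H$ with $x\in\cC_E(y,H)$.}

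\textit{(c) Let $p,q$ have free set $S$ and distance at most $D$. A step $(U',j,U)$ with $U'\cup\{j\}\subseteq S$ that is valid at $(p,u)$ at level $E$ is valid at $(q,u)$ at level $E+D$.}
\end{lemma}

The proof is in Appendix \ref{app:basin}.

\subsubsection{Routes}
A ladder and a profile $y$ determine a sequence of faces, called a \emph{route}. Read the ladder from the top. For each step $(U',j,U)$, start at the face through $y$ with free set $U$. Fix the users of $U\setminus U'$ to their values in $y$, one at a time, in index order but with $j$ last. A face is \emph{live at $(x,E)$} if it lies on the route of some $y\in\cB_E(x)$ along a ladder valid at $y$ at level $E$.

For $r\ge0$, let $f_x(r)$ be the minimum of $\Phi$ over $\cB_{\Phi(x)+r}(x)$. We call $x$ \emph{$(\kappa,\eta)$-stable} if
\[
f_x(r)\ge\Phi(x)-\kappa r-\eta\quad\text{for all }r\ge0.
\]
Put $\kappa_*=1/(18dN^2)$. The key fact is that stability forces the live faces into few clusters.

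\begin{lemma}\label{lem:count}
\textit{Let $x$ be $(\kappa_*,\eta)$-stable and let $R\ge\eta>0$. The faces live at $(x,\Phi(x)+R)$ fall into $(2dN)^{O(d^2)}$ classes, each of diameter at most $R/\kappa_*$.}
\end{lemma}

Appendix \ref{app:count} proves this by exchanging completions between two live faces. If two faces of the same class were far apart, one of the exchanges would contradict stability.

\subsection{Scheme Design}
A rough list of the live faces is enough to search a basin and to refine the list.

\begin{lemma}\label{lem:search}
\textit{Let $E\ge\Phi(x)$, $0<\xi\le\eta$ and $\delta=\xi/(4N+4)$. Suppose that every face live at $(x,E)$ is within $\eta$ of a member of a list $\cL$. A procedure {\upshape\textsc{Search}} returns:}
\begin{enumerate}
\item \textit{a profile $y\in\cB_{E+\xi}(x)$ with $\Phi(y)\le\min_{\cB_E(x)}\Phi+\xi$;}
\item \textit{a list of faces at pairwise distance above $\delta$. Every face live at $(x,E)$ is within $\xi$ of a member, and every member is within $\xi$ of a face live at $(x,E+\xi)$.}
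\end{enumerate}
\textit{Its time is polynomial in $|\cH|$, $|\cL|$, $(2N\eta/\xi)^{d}$ and the input length.}
\end{lemma}

Appendix \ref{app:search} gives the procedure. Algorithm \ref{alg} halves the error $\eta$ in each phase, at the price of a small increase in the slope $\kappa$. Let $\eta_0\ge1$ be an integer of polynomial bit length that bounds $\max\Phi-\min\Phi$, and set
\[
\bar t=\lceil\log_2\eta_0\rceil+1,\quad
\eta_t=\frac{\eta_0}{2^t},\quad
\kappa_t=\frac{t\kappa_*}{\bar t},\quad
R_t=\frac{8\bar t\eta_t}{\kappa_*}.
\]

\begin{algorithm}[!t]
\caption{Basin Scaling}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x\leftarrow x^0$. Let $\cL$ hold one face for each free set that can occur on a route.
\FOR{$t=0,\dots,\bar t-1$}
\STATE Set $\xi\leftarrow\eta_t/8$.
\FOR{$r=0,\xi,2\xi,\dots,R_t$}
\STATE Run \textsc{Search} on $x$ and $\cL$ with $E=\Phi(x)+r$ and $\eta=\eta_t$, obtaining $y_r$ and $\cL_r$.
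\STATE If $\Phi(y_r)>\Phi(x)$, set $y_r\leftarrow x$.
\ENDFOR
\STATE Choose $r^*$ to minimize $\Phi(y_r)+\kappa_{t+1}r$.
\STATE Set $x\leftarrow y_{r^*}$ and $\cL\leftarrow\cL_{R_t}$.
\ENDFOR
\STATE \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
\begin{theorem}\label{thm:rank}
\textit{Let a function (\ref{eq:qubo}) with $a_i\in\mathbb Q^d$ and a point $x^0$ be given, with input length $L$. Algorithm \ref{alg} returns $x$ such that $\Phi(x)\le\Phi(x^0)$ and $\Phi(x^k)\ge\Phi(x)$ for every user $k$. It runs in time $(2dN)^{O(d^2)}L^{O(d)}$.}
\end{theorem}

\begin{theorem}\label{thm:two}
\textit{Fix $K$ and $|\cV|$. Suppose that (\ref{eq:cond}) holds and that $|\mathcal W_i|\le2$ for all $i$. For $0<\varepsilon\le1$, an exact NE $\w$ with $\Phi(\w)\le(1+\varepsilon)\min\Phi$ can be computed in time polynomial in the input length and $1/\varepsilon$.}
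\end{theorem}

Both theorems are proved in Appendix \ref{app:main}.

\section{Hardness for Three Choices}\label{sec:three}
\begin{theorem}\label{thm:three}
\textit{There is an absolute constant $K_0$ such that finding an exact NE is PLS-complete for games with three VMs, chains of length one, unit rates, at most $K_0$ states, and binary-encoded probabilities and latencies.}
\end{theorem}

We reduce from the following problem, which is PLS-complete \cite[Theorem 2]{et}. The input is a graph on $n$ vertices with maximum degree five and positive integer edge weights. The task is to find $x\in\{0,1\}^n$ such that no single flip lowers the total weight $V(x)$ of the uncut edges.

Let $\operatorname{next}(x)$ be the first improving neighbor of $x$, or $x$ if there is none. Replace each edge $uv$ by the clauses $x_u\vee x_v$ and $\bar x_u\vee\bar x_v$, both with the weight of the edge. Then $V(x)$ is the weight of the violated clauses.

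\subsection{Layouts}
A \emph{layout} consists of users, constraints and tiers. Each user is allowed on some of the VMs $1,2,3$. When a VM is specified, $[p]$ indicates that user $p$ is present on it. Each constraint concerns one VM and has one of two forms.
\begin{itemize}
\item \emph{Exclusive group:} at most one member is present. Each member has another allowed VM on which it occurs in no constraint.
\item \emph{Label rule:} the members of an exclusive group and some other users have labels in $\{1,\dots,N\}$. No member is present together with a labeled non-member of larger label.
\end{itemize}
A \emph{tier} is a sum of terms of three types. In the last two, all indicators refer to one VM and all $a_p,b_p$ are nonnegative.
\begin{itemize}
\item \emph{Unary:} any function of one user's choice.
\item \emph{Square:} a positive multiple of $(c+\sum_p a_p[p])^2$.
\item \emph{Product:} $(\sum_{p\in H}a_p[p])(\sum_{p\notin H}b_p[p])$, where $H$ is a single user or an exclusive group on that VM.
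\end{itemize}
A profile is \emph{feasible} if it uses allowed VMs and meets all constraints. A feasible profile is \emph{settled} if no feasible single move lowers the sequence of tiers lexicographically.

\begin{lemma}\label{lem:compile}
\textit{Consider a layout with rational data and $s$ constraints, squares and products in total. One can construct in polynomial time a game with three VMs, chains of length one, unit rates and $K=s+3$ in which every NE is settled.}
\end{lemma}

The proof is in Appendix \ref{app:compile}.

\subsection{Construction}
There are two copies $c\in\{1,2\}$ of one structure. Put $\bar c=3-c$. Copy $c$ has a \emph{vertex board} on VM $c$, and a \emph{clause board} and a \emph{circuit} on VM 3. Its users are allowed on the VMs of the boards and circuit to which they belong. They are also allowed on VM $\bar c$, where we call them \emph{idle}.

One further user, the \emph{selector}, is allowed on VMs 1 and 2. Copy $c$ is \emph{active} if the selector is on VM $\bar c$. The active copy will hold an assignment $x$ and write $\operatorname{next}(x)$ into the other copy. Let $\rho=2^{-Cn}$ for a large absolute constant $C$.

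\textbf{Boards:}
A board has blocks $1,\dots,m$, where $m\le5n$. A block consists of disjoint \emph{sides}, and side 0 is a single user, the \emph{blank}.
\begin{itemize}
\item The vertex board has one block per vertex $v$. Side 1 has five \emph{literal users} for $x_v$ and one \emph{messenger}. Side 2 has five literal users for $\bar x_v$.
\item The clause board has one block per clause. Sides 1 and 2 are single literal users for its two literals. They are shared with the vertex board, and no user serves two clauses. Side 3 is a single \emph{default} user.
\end{itemize}
Each board also has one \emph{key} $j$ for each block $j$, and one \emph{pointer} $(g,b)$ for each block $g$ and side $b\ge1$. The keys form an exclusive group, as do the pointers with a given $b$. A label rule forbids key $j$ together with a non-blank user of any block $g>j$.

Let $q_{g,b}$ be the fraction of side $b$ of block $g$ that is present, and let $u_g=1-\sum_bq_{g,b}$. A block is \emph{exact} if its present users are precisely one full side. A board is \emph{regular} if all blocks are exact, except that the block whose key is present may hold any subset of one side.

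\textbf{Locks (Tiers 1 and 2):}
Choose $(s_1,s_2)$ uniformly from $\{1,\dots,6\}\times\{1,\dots,5\}$. Pick one user from each side: the $s_b$-th user from side $b\in\{1,2\}$ of a vertex block, and the only user from any other side. Let $e_g$ be the number of picked users of block $g$ that are present, minus one. The \emph{lock} of a board is
\begin{equation}\label{eq:lock}
\mathbb E\Big(\sum_g\rho^ge_g\Big)^2-\sum_g\rho^{2g}(1-\beta_g)u_g.
\end{equation}
Here $\beta_g=1/6$ if no key is present, and $\beta_g=(g-j)^2/(6m^2)$ if key $j$ is present. Tier 1 sums the locks of the vertex boards. Tier 2 sums those of the clause boards.

\textbf{Selection (Tier 3):}
Let $\Gamma$ be an integer above the total clause weight. Give literal users weight $\Gamma$, the default of a clause of weight $\omega$ weight $\Gamma-\omega$, and all other users weight zero. With $n'$ clauses, let $V_c$ be $(5n+n')\Gamma$ minus the weight on the boards of copy $c$. Thus $V_c$ is the idle weight of copy $c$ plus a constant. When copy $c$ is active, tier 3 equals
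\begin{align*}
V_c&+\frac{\#\{\text{idle messengers of copy }c\}}{2n}\\
&+\frac{\#\{\text{messengers of either copy on VM 3}\}}{4n}.
\end{align*}

\textbf{Circuits (Tier 4):}
The messengers of copy $c$ also belong to its circuit, and their indicators on VM 3 are its input $x$. The circuit is a sequence of stages. Each stage reads indicators of messengers or of users of earlier stages.
\begin{itemize}
\item A negation of $a$ has one user $y$ and the residual $a+[y]-1$.
\item A conjunction stage reads $a_0,a_1,a'_0,a'_1$, where $a_0$ negates $a_1$ and $a'_0$ negates $a'_1$. It has four users $y_{ss'}$. For $s=0,1$ it has the residuals $a_{1-s}+[y_{s0}]+[y_{s1}]-1$ and $a'_{1-s}+[y_{0s}]+[y_{1s}]-1$.
\end{itemize}
Let $r_{i,1},\dots,r_{i,4}$ be the residuals of stage $i$, padded with zeros, and let $n_i$ count its users on VM 3. Each circuit contributes to tier 4 the amount
\[
\sum_{k=1}^4\Big(\sum_i\rho^ir_{i,k}\Big)^2+\frac12\sum_i\rho^{2i}n_i.
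\]

The circuit of copy $c$ computes a \emph{target} side for each block of copy $\bar c$. For a vertex, the target is the side whose literals are false under $\operatorname{next}(x)$. For a clause, it is the first true literal, or the default if there is none. Let $t_{g,b}$ indicate the target.

We represent $1-t_{g,b}$ by the indicator of a circuit user on the VM of the board. For the clause board, this user computes $1-t_{g,b}$. For the vertex board, which is on VM $\bar c$, it computes $t_{g,b}$ and is counted when idle.

\textbf{Steering (Tier 5):}
For $b\ge1$, put $\delta_{g,b}=q_{g,b}-t_{g,b}$, and let $J=10m$. Each board contributes
\begin{align}\label{eq:steer}
&\sum_{b\ge1}\Big(\sum_j\rho^{4j}\delta_{j,b}\Big)^2-\rho^{2J}\sum_jq_{j,0}\\
&\quad+\sum_{(g,b)}\mu_{g,b}+\sum_{\{(g,b),(g',b')\}}\rho^{4g+4g'}+\rho^{2J+1}\sum_{\text{key }j}\nu_j.\notag
\end{align}
The last three sums range over the present pointers, their pairs, and the present keys. Their entries are
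\begin{align*}
\mu_{g,b}={}&\rho^{4g+1}\Big[\frac{\rho^{4g}}4+\sum_j\rho^{4j}\Big(\delta_{j,b}+\frac{4^{g-j}}2\sum_{b'\ne0,b}\delta_{j,b'}\Big)\Big]\\
&+\rho^{8g+2}\sum_j\sum_{b'\ge1}q_{j,b'}+\sum_j\rho^{J(1+2j-2g)}q_{j,0},\\
\nu_j={}&\frac12-\sum_i10^{i-j}(1-q_{i,0})-10^{m-j}\\
&+\sum_{(g,b)\text{ present}}\Big(10^{m-j}-10^{g-j}+\frac{100^{g-j}}4\Big).
\end{align*}
Informally, a pointer marks the first block that misses its target. The keys then reset the later blocks to their blanks, last block first. After that, the marked block can be rewritten without changing the lock.

\subsection{Analysis}
\begin{lemma}\label{lem:lock}
\textit{In a settled profile, all boards are regular and both circuits compute correctly. The lock of a regular board is zero.}
\end{lemma}

\begin{lemma}\label{lem:steer}
\textit{In a settled profile, every block of the inactive copy holds exactly its target side.}
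\end{lemma}

These lemmas are proved in Appendices \ref{app:lock} and \ref{app:steer}. Appendix \ref{app:three} deduces Theorem \ref{thm:three} by showing that the selector moves unless the input of the active circuit is locally optimal.

\section{Conclusion}\label{sec:conclusion}
We studied service chain composition under common-cause failures, assuming (\ref{eq:cond}) and bounded numbers of VMs and states. With two chains per user, an exact NE of nearly minimum potential can be found in polynomial time. With three, finding any exact NE is PLS-complete once the constant number of states is large enough. We did not determine the smallest such constant. It also remains open whether the rank can be removed from the exponent in Theorem \ref{thm:rank}, and whether a distributed scheme can achieve the same guarantee.

\appendices

\section{Proof of Theorem \ref{thm:pot}}\label{app:pot}
Put $\theta_i=1$ in the first case of (\ref{eq:cond}) and $\theta_i=\gamma^{F_i-1}$ in the second. Then $s_{i\zeta}=\theta_i\gamma_{i\zeta}\gamma_{v\zeta}$ for every $v\in\w_i$. Let $\bar c_i(\w_i)$ be the cost of user $i$ when it is alone. We have
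\[
\frac{2\lambda_i}{\theta_i}(c_i-\bar c_i)=2\sum_\zeta\sum_{v\in\w_i}\pi_\zeta\gamma_{v\zeta}\lambda_{i\zeta}\sum_{k\ne i:\,v\in\w_k}\lambda_{k\zeta}.
\]
The right side collects the cross terms of (\ref{eq:pot}) that involve $i$. Set
\begin{equation}\label{eq:b}
b_i(\w_i)=\frac{2\lambda_i}{\theta_i}\bar c_i(\w_i)-\sum_\zeta\sum_{v\in\w_i}\pi_\zeta\gamma_{v\zeta}\lambda_{i\zeta}^2,
\end{equation}
and subtract its minimum. A move of user $i$ then changes $\Phi$ by $2\lambda_i/\theta_i$ times the change in $c_i$. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:basin}}\label{app:basin}
Fix $E$ and $y$ with $\Phi(y)\le E$, and abbreviate $\cC(U)=\cC_E(y,U)$ and $T(U)=T_E(y,U)$. Write $X\Rightarrow Y$ if a possibly empty sequence of steps valid at $y$ leads from $X$ to $Y$.

Validity of $(U',j,U)$ depends only on the profile outside $U'$. A step valid at $y$ is therefore valid at every member of $\cC(U')$, and so
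\begin{equation}\label{eq:mono}
X\Rightarrow Y\ \text{ implies }\ \cC(X)\subseteq\cC(Y),\ \ T(X)\subseteq T(Y).
\end{equation}
Moreover, (\ref{eq:valid}) gives $X\Rightarrow\hull(B)$ for $X\in\cH$ whenever
\begin{equation}\label{eq:grow}
X\subseteq\hull(B),\qquad B\subseteq T(X),\qquad|B\setminus X|\le1.
\end{equation}

\emph{Claim.} If $\emptyset\Rightarrow U$ and $\emptyset\Rightarrow W$, then $U\Rightarrow H$ and $W\Rightarrow H$ for some $H$.

Let the ladder to $U$ have steps $(U_{s-1},j_s,U_s)$. Put $B_0=\emptyset$ and $B_s=T(U_{s-1})\cap(U_{s-1}\cup\{j_s\})$. Then $U_s\subseteq\hull(B_s)$. By (\ref{eq:mono}), $B_s\subseteq T(U_s)\cap U_s$, so the sets $B_s$ increase. Define $W_t$ and $B'_t$ in the same way for the ladder to $W$, and put $H_{s,t}=\hull(B_s\cup B'_t)$.

We show $U_s\Rightarrow H_{s,t}$ and $W_t\Rightarrow H_{s,t}$ by induction on $s+t$. By symmetry, it suffices to prove the first. For $t=0$, apply (\ref{eq:grow}) with $X=U_s$ and $B=B_s$. For $t>0$, let $X=H_{s,t-1}$. By induction, $U_s\Rightarrow X$ and $W_{t-1}\Rightarrow X$. Hence $B_s\cup B'_t\subseteq T(X)$, and at most one of its members lies outside $X$. Now (\ref{eq:grow}) gives $X\Rightarrow H_{s,t}$, which proves the claim.

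(a) Reflexivity and symmetry are immediate. If $x,y\in\cC(U)$ and $y,z\in\cC(W)$, the claim and (\ref{eq:mono}) give $x,z\in\cC(H)$, so $x\sim_Ez$. If $\Phi(y^k)\le E$, the step $(\emptyset,k,\hull(\{k\}))$ is valid at both $y$ and $y^k$, so $y\sim_Ey^k$.

(b) Apply the claim to the top $U$ of the given ladder and to a set $W$ with $x,y\in\cC(W)$.

(c) Use induction on $|U'|$. A member $(p,u')$ of $\cC_E((p,u),U')$ has a valid ladder to $U'$. The induction hypothesis applies to each of its steps, so $(q,u')\in\cC_{E+D}((q,u),U')$. Flipping $k\in U'\cup\{j\}$ keeps both points in their faces. Thus $k\in T_E((p,u),U')$ implies $k\in T_{E+D}((q,u),U')$. Monotonicity of the hull finishes the proof. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:count}}\label{app:count}
Put $E=\Phi(x)+R$. Live faces with empty free set have values between $\Phi(x)-2R$ and $E$, so they form one class.

Any other live face $p$ comes from some $y\in\cB_E(x)$ and a step $(U',j,U)$ of a ladder valid at $y$. Its free set satisfies $U'\cup\{j\}\subseteq S\subseteq U$. For $B=T_E(y,U')\cap(U'\cup\{j\})$ we have
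\[
\emptyset\ne B\subseteq S\subseteq\hull(B).
\]
Choose $I\subseteq B$ so that $(a_k)_{k\in I}$ is a maximum-volume basis of the span of $(a_k)_{k\in B}$. By Cramer's rule, each $a_k$ with $k\in B$ has coordinates of absolute value at most one in this basis. With $\|\sigma\|=\max_{k\in I}|\langle\sigma,a_k\rangle|$, it follows that
\begin{equation}\label{eq:span}
|\langle\sigma,a_i\rangle|\le dN\|\sigma\|\quad\text{for all }\sigma\text{ and all }i\in S.
\end{equation}
So every $h(u)$ with $u\in\{0,1\}^S$ lies in this span and has coordinates of absolute value at most $dN^2$.

For each $k\in I$, choose $(p,u_k)\in\cC_E(y,U')$ with $\Phi(p,u_k^k)\le E$. The \emph{signature} of $p$ records the step, $S$ and $I$. For each $k\in I$, it also records bit $k$ of $u_k$ and the coordinates of $h(u_k)$, rounded down to multiples of $\kappa_*/d$. There are $(2dN)^{O(d^2)}$ signatures.

Let $q$ have the same signature, with profile $z$ and completions $v_k$. Put $D=\dist(p,q)$ and $g(u)=\Phi(q,u)-\Phi(p,u)$, and take $\sigma$ from (\ref{eq:affine}). Note that $\|\sigma\|\le2D$.

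The point $(p,u_k)$ has a valid ladder that ends with $(U',j,U)$. By Lemma \ref{lem:basin}(c), this ladder is valid at $(q,u_k)$ at level $E+D$. Hence both $(q,u_k)$ and $z$ lie in $\cC_{E+D}(z,U)$. By Lemma \ref{lem:basin}(a), both $(q,u_k)$ and $(q,u_k^k)$ lie in $\cB_{E+D}(x)$. Stability bounds their values from below, and gives
\[
g(u_k),\ g(u_k^k)\ \ge\ -\kappa_*D-3R.
\]
Exchanging $p$ and $q$ gives $g(v_k),g(v_k^k)\le\kappa_*D+3R$. Since the signatures agree,
\[
|g(u_k)-g(v_k)|=|g(u_k^k)-g(v_k^k)|\le\kappa_*\|\sigma\|\le2\kappa_*D.
\]
So $|g(u_k)|$ and $|g(u_k^k)|$ are at most $\theta=3\kappa_*D+3R$ for every $k\in I$. Their difference shows that $\|\sigma\|\le2\theta$. By (\ref{eq:span}),
\[
D\le\theta+2dN^2\theta\le9dN^2(\kappa_*D+R)=\frac D2+\frac R{2\kappa_*}.
\]
Therefore $D\le R/\kappa_*$. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:search}}\label{app:search}
\emph{The graph.}
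At most $O(N^2|\cH|^2)$ free sets can occur on routes. Process them by decreasing size. The \emph{candidates} with free set $S$ are the face through $x$ and all faces obtained by fixing one bit of an existing node. Discard candidates farther than $\eta+\xi$ from $\cL$. Among the rest, choose as \emph{nodes} a maximal family at pairwise distance above $\delta$, and redirect each retained candidate to a node within $\delta$. By (\ref{eq:pack}), each free set has at most $|\cL|(1+4\eta/\delta)^{d+1}$ nodes.

Say that a face with free set $S$ \emph{matches} a node if their distance is at most $(N+1-|S|)\delta$. This bound never exceeds $\xi/4$. We trace a route from a node by fixing bits and following redirections, unless a discarded candidate is met. Fixing the same bits in a matching face preserves the match. If these faces are all live at $(x,E)$, no discarded candidate is met.

\emph{Acceptance.}
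A \emph{transition} consists of a step $(U',j,U)$, a node $p$ with free set $U'\cup\{j\}$, and a bit $b$ for user $j$ that leads to a node $p'$. A traced route is \emph{accepted} if all its transitions are accepted and its last node has value at most $E+\xi/4$.

We decide transitions by increasing $|U'|$. For each $k\in U'\cup\{j\}$, we estimate
\[
\min\big\{\Phi((p,b,u)^k):\text{an accepted route from }p'\text{ assigns }u\big\}.
\]
The value $\Phi(p,b,u)$ is within $\xi/4$ of the value of the last node. Once bit $k$ is prescribed, the change caused by flipping it is affine in $u$. So an acyclic shortest-path computation on pairs (node, current step), run for each value of that bit, finds the minimum to within $\xi/4$. Let $\tilde B$ be the set of $k$ whose estimate is at most $E+\xi/2$. Accept the transition if $U\subseteq\hull(\tilde B)$.

\emph{Soundness.}
Suppose that a face $q$ matches the first node of an accepted route that assigns $u$. We claim that $\Phi(q,u)\le E+\xi$ and that the ladder is valid at $(q,u)$ at level $E+\xi$. The first assertion follows from the last node.

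For the second, use induction on the size of the free set of $q$, and consider the top transition. By induction, every accepted route from $p'$ gives a member of $\cC_{E+\xi}((q,u),U')$. For $k\in\tilde B$, flipping $k$ in one of these members gives value at most $E+\xi/2+\xi/4+\xi/4$. Hence $\tilde B\subseteq T_{E+\xi}((q,u),U')$, and the top step is valid.

\emph{Completeness.}
Let a ladder be valid at $y\in\cB_E(x)$ at level $E$, and let the first face of its route match a node. We claim that the route, traced from this node, is accepted. It can be traced because its faces are live, and its last node has value at most $E+\xi/4$.

Use the same induction. For the top step, each member of $\cC_E(y,U')$ lies in $\cB_E(x)$, and so has an accepted route from $p'$. Every $k\in T_E(y,U')\cap(U'\cup\{j\})$ therefore has estimate at most $E+\xi/2$. The top transition is accepted.

\emph{Output.}
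Keep each $H\in\cH$ for which an accepted route, starting at the node of the face through $x$ with free set $H$, assigns $x$ itself. Consider all accepted routes from these nodes, and complete their assignments by $x$ outside $H$.

By soundness, these routes give members of $\cB_{E+\xi}(x)$, and their nodes match faces live at $(x,E+\xi)$. By completeness and Lemma \ref{lem:basin}(b), they give every member of $\cB_E(x)$, and their nodes match every face live at $(x,E)$. Return all their nodes, and the profile of a route whose last node has least value. Its value exceeds $\min_{\cB_E(x)}\Phi$ by at most $\xi/2$. All these operations are path computations in a graph of the stated size. \hfill\IEEEQED

\section{Proofs of Theorems \ref{thm:rank} and \ref{thm:two}}\label{app:main}
We maintain two properties at the start of phase $t$:
\begin{enumerate}
\item $x$ is $(\kappa_t,\eta_t)$-stable;
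\item every face live at $(x,\Phi(x)+R_t)$ is within $\eta_t$ of $\cL$.
\end{enumerate}
Both hold at $t=0$ by the choice of $\eta_0$. The second justifies all calls of \textsc{Search} in the phase.

Put $x'=y_{r^*}$ and $\kappa=\kappa_{t+1}$. Comparison with $r=0$ and stability give
\[
\Phi(x)-\kappa_t(r^*+\xi)-\eta_t\le\Phi(x')\le\Phi(x)-\kappa r^*.
\]
Thus $r^*\kappa_*/\bar t\le2\eta_t$, that is, $r^*\le R_t/4$. Next, for all $r\ge0$,
\begin{equation}\label{eq:ekeland}
f_x(r)+\kappa r\ge\Phi(x')+\kappa r^*-2\xi.
\end{equation}
For $r\le R_t$, this follows by rounding $r$ up to the grid and using Lemma \ref{lem:search}. For $r>R_t$, stability shows that the left side is at least $\Phi(x)$.

By Lemma \ref{lem:basin}(a), $x$ and $x'$ have the same basin at every level from $\Phi(x)+r^*+\xi$ upward. Since $\Phi(x')\le\Phi(x)$, inequality (\ref{eq:ekeland}) yields
\[
f_{x'}(r)\ge f_x(r^*+\xi+r)\ge\Phi(x')-\kappa r-3\xi.
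\]
As $3\xi\le\eta_{t+1}$, the first property is preserved. Also, every face live at $(x',\Phi(x')+R_{t+1})$ is live at $(x,\Phi(x)+R_t)$. It is therefore within $\xi$ of the new list, which preserves the second property.

To bound the new list, apply Lemma \ref{lem:count} to $x$ with $R=R_t+\xi$. Together with Lemma \ref{lem:search} and (\ref{eq:pack}), it gives at most $(2dN)^{O(d^2)}\bar t^{\,d+1}$ members, whatever the size of the old list. There are $\bar t$ phases with $1+64\bar t/\kappa_*$ searches each, and $\bar t$ is polynomial in $L$. This proves the time bound.

At the end, $f_x(0)\ge\Phi(x)-\eta_{\bar t}>\Phi(x)-1$. An improving flip would lie in $\cB_{\Phi(x)}(x)$ and have value at most $\Phi(x)-1$. So none exists, and Theorem \ref{thm:rank} follows.

For Theorem \ref{thm:two}, first apply trimming as in \cite{hs}. Add the users one at a time. Group partial profiles by the cells of their $K|\cV|$ loads in a geometric grid of ratio $1+\varepsilon/(4N)$, with a separate cell for zero. In each group, keep the profile with the least $\sum_ib_i(\w_i)$. There are polynomially many groups.

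By induction, some final profile has loads at most $e^{\varepsilon/4}$ times those of an optimum, and no larger $\sum_ib_i(\w_i)$. All terms in (\ref{eq:pot}) are nonnegative, so its potential is at most $e^{\varepsilon/2}\min\Phi\le(1+\varepsilon)\min\Phi$. Run Algorithm \ref{alg} from the best final profile. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:compile}}\label{app:compile}
Scale the tiers so that their sum $\Psi$ is integer-valued and orders profiles lexicographically. We choose four large numbers $\Theta,\Lambda,\Xi,\Xi'$ in this order. Each is large relative to all earlier data, and all have polynomial bit length.

For each label rule with group $H$ and labels $j_p$, add the product of $\sum_{p\in H}\Theta^{-2j_p-1}[p]$ and $\sum_{p\notin H}\Theta^{2j_p}[p]$, the latter over labeled users. Given exclusivity, it is at least $\Theta$ if the rule is violated and at most $N/\Theta$ otherwise.

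Replace every product by
\[
\Big(\Lambda\sum_{p\in H}a_p[p]+\frac1{2\Lambda}\sum_{p\notin H}b_p[p]\Big)^2-\Lambda^2\sum_{p\in H}a_p^2[p].
\]
Given exclusivity, the error is at most $(\sum_pb_p)^2/(4\Lambda^2)$. For each exclusive group with $n_H$ members present, add $\Xi n_H(n_H-1)$. Charge $\Xi'$ for using a VM that is not allowed. Finally, add on each VM a tiny positive multiple of $(\sum_p[p])^2$.

A local minimum of the resulting function uses only allowed VMs. It satisfies exclusivity, and then the label rules, because an offending group member could move to its unconstrained VM. On feasible profiles, the function is within $1/4$ of $\Psi$. Hence every local minimum is settled.

Move the constants inside the squares into the unary terms, and rescale. The function becomes a sum of unary terms plus
\[
\sum_{\zeta=1}^{s+3}\pi_\zeta\Big(\sum_{i\text{ on VM }v_\zeta}\gamma_{i\zeta}\Big)^2,
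\]
where $\pi$ is a positive probability vector and $0\le\gamma_{i\zeta}\le1$. In state $\zeta$, let only VM $v_\zeta$ survive. Take $\lambda_i=\Omega_i=\alpha=1$. These squares are then those of (\ref{eq:pot}).

Because of the three extra squares, each user is served with positive probability on each VM. So (\ref{eq:b}) is a strictly increasing affine function of $l_i(v)$. We can therefore choose nonnegative latencies that produce the required unary terms up to an additive constant. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:lock}}\label{app:lock}
From now on, $O(\cdot)$ hides factors $2^{O(n)}$ that do not depend on $C$.

\emph{Boards.}
The picks from different sides of a block are independent, so
\[
\mathbb Ee_g^2=u_g+2\sum_{b<b'}q_{g,b}q_{g,b'}.
\]
An exact block has $e_g=u_g=0$, and a block whose key is present has $\beta_g=0$. Hence (\ref{eq:lock}) vanishes on a regular board.

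Let $g$ be the first inexact block in a settled profile. A move in this block changes the lock by $O(\rho^{2g+1})$ plus $\rho^{2g}$ times the change in
\[
\beta_gu_g+2\sum_{b<b'}q_{g,b}q_{g,b'}.
\]
If two sides are represented, making one user idle lowers this expression by at least $1/36$. So block $g$ holds a proper subset of one side.

Suppose that key $g$ is absent. Bring in a missing user of that side, or the blank if the block is empty. This lowers the expression by at least $1/(36m^2)$. The move is feasible, because a present key $j<g$ would force the block to be empty. It also harms no higher tier. Vertex locks form the top tier, and on a clause board the block is empty and its blank is idle. This contradicts settledness, so key $g$ is present.

By the label rule, each later block is now empty or holds its blank. Thus $e_j\le0$ for all $j$. Adding the blank to an empty block $i>g$ would change the lock by
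\[
2\rho^i\,\mathbb E\sum_{j\ne i}\rho^je_j-\beta_i\rho^{2i}<0.
\]
So all later blocks are exact, and the board is regular.

\emph{Circuits.}
Stage users occur in no tier above the fourth. Suppose that all stages before $i$ are correct and have zero residuals. A move in stage $i$ changes tier 4 by $O(\rho^{2i+1})$ plus $\rho^{2i}$ times the change in $\sum_kr_{i,k}^2+n_i/2$.

A present user occurs in at most two residuals of its stage, and they are nonnegative. If one is positive, leaving changes the last expression by at most $-1+1-1/2$. So only the correct user can be present. This is $y$ if $a=0$, or the $y_{ss'}$ with $a_s=a'_{s'}=1$. If that user is absent, its residuals are $-1$, and entering changes the expression by at most $-1/2$. Stage $i$ is therefore correct and has zero residuals. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:steer}}\label{app:steer}
Consider a board of the inactive copy that differs from its target. Let $g$ be its first differing block and $b$ the target side of that block. Every move below is feasible, goes between the board and the idle VM, and keeps the board regular. It therefore changes only this board's term (\ref{eq:steer}). We call $g'$ the index of pointer $(g',b')$.

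\emph{Step 1: No pointer of index $g'<g$ is present.}
For such a pointer, $\mu_{g',b'}\ge\rho^{8g'+1}(1/4-O(\rho))$. Its pair terms are positive, and its effect on the key term is $O(\rho^{2J+1})$. It would leave.

\emph{Step 2: If key $g$ is present, non-blank users of block $g$ move toward the target.}
The departure of a user from a wrong non-blank side lowers the squares in (\ref{eq:steer}) by at least $\rho^{8g}(1/36-O(\rho))$. So does the entry of an idle target user when no other side is represented. By Step 1, the remaining terms change by $O(\rho^{8g+1})$. Neither move can be available in a settled profile.

\emph{Step 3: If block $g$ is exact, exactly one pointer is present, and its index is $g$.}
First consider a pointer $(g',b)$ with $g'>g$. If block $g$ holds its blank, the last sum in $\mu_{g',b}$ is at least $\rho^{-J}$. If it holds a wrong non-blank side, the bracket in $\mu_{g',b}$ is at least $\rho^{4g}(-1+2-O(\rho))$. In both cases, the pointer would leave.

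If no pointer of index $g$ were present, $(g,b)$ could therefore enter. It would change (\ref{eq:steer}) by at most
\[
\rho^{8g+1}\big(\tfrac14-1+\tfrac12\big)+O(\rho^{8g+2})<0.
\]
So some pointer of index $g$ is present. Any other pointer has index $g'\ge g$. It pays a pair term $\rho^{4g+4g'}$, while its negative terms are $O(\rho^{4g+4g'+1})$. It would leave.

\emph{Step 4: Block $g$ is not exact.}
Assume that it is, and use the pointer from Step 3. If key $g$ is present, Step 2 shows that the block holds its blank. The blank would leave, gaining $\rho^J-O(\rho^{2J})$. So key $g$ is absent.

Suppose that a key $j>g$ is present. A non-blank user of block $j$ would leave, gaining at least $\rho^{8g+2}/6-O(\rho^{8g+4})$. If block $j$ were empty, its blank would enter, gaining $\rho^{2J}-O(\rho^{2J+1})$. So block $j$ holds its blank.

In all cases, every block is now exact. Let $Z$ be the set of blocks that hold a non-blank side. With one pointer of index $g$,
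\[
\nu_j=\frac12-\sum_{i\in Z}10^{i-j}-10^{g-j}+\frac{100^{g-j}}4.
\]
There are three cases.
\begin{itemize}
\item If a key $j>g$ is present, all members of $Z$ are below $j$. Then $\nu_j\ge\frac12-\frac19-\frac1{10}>0$, and the key would leave.
\item If a key $j<g$ is present, all members of $Z$ are at most $j$. Then $\nu_j\ge\frac12-\frac{10}9-10+25>0$, and the key would leave.
\item If no key is present, key $j=\max(Z\cup\{g\})$ can enter. It would do so, since $\nu_j\le-\frac14$.
\end{itemize}
Each case contradicts settledness.

\emph{Step 5: Conclusion.}
Block $g$ is inexact, so key $g$ is present. By Step 2, the block holds a proper subset of its target side, and no missing target user is idle. Earlier blocks hold their targets, and later blocks hold their blanks.

This reasoning applies to both boards of the inactive copy, so their blocks hold only target users and blanks. Their targets are disjoint, because the vertex board uses false literals and the clause board uses true ones. A missing target user is thus not on the other board. Nor is it a messenger on VM 3, since tier 3 would make it idle. So it is idle, which is a contradiction. \hfill\IEEEQED

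\section{Proof of Theorem \ref{thm:three}}\label{app:three}
Membership in PLS follows from Theorem \ref{thm:pot}.

We first check that the layout has an absolute constant number of constraints, squares and products.
\begin{itemize}
\item Each board has at most five constraints.
\item A lock consists of 30 squares and unary terms, plus a term that depends on the key. For key $j$, this term is $\sum_g\rho^{2g}(\sum_bq_{g,b}-1)(m^2-(g-j)^2)/(6m^2)$. The identity
\[
m^2-(g-j)^2=\big((m-g)+j\big)\big(g+(m-j)\big)
\]
expresses it by four products and unary terms.
\item Tier 3 needs one product on each VM of the selector.
\item Each circuit has four squares.
\item In (\ref{eq:steer}), each $\delta_{j,b}$ is an affine form with nonnegative coefficients. The pair sum is a square minus unary terms. The $\mu_{g,b}$ need four products for each $b$, and the $\nu_j$ need three products.
\end{itemize}
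All data have polynomial bit length. Lemma \ref{lem:compile} therefore gives a game with $K\le K_0$ in which every NE is settled.

Take a settled profile. Let $c$ be the active copy and $x$ the input of its circuit. By Lemma \ref{lem:steer}, $V_{\bar c}=V(\operatorname{next}(x))$. The selector does not move, so $V_c\le V_{\bar c}+1/2$. By integrality,
\[
V_c\le V(\operatorname{next}(x))<\Gamma.
\]

By regularity, a vertex block holds weight at most $5\Gamma$ and a clause block at most $\Gamma$. Since $V_c<\Gamma$, every vertex block of copy $c$ holds all five literal users of one side.

If this is side 2, the messenger is off the board. Tier 3 sends it to VM 3, so $x_v=1$. If it is side 1, the messenger is on the board, so $x_v=0$. Otherwise the block would be inexact, its key would be present, and the messenger could enter and lower tier 3 without changing a lock.

Thus all literal users that are false under $x$ are on the vertex board. The block of a violated clause of weight $\omega$ then holds weight at most $\Gamma-\omega$. Consequently,
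\[
V(x)\le V_c\le V(\operatorname{next}(x)),
\]
so $x$ is a locally optimal cut. \hfill\IEEEQED

\end{document}
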